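# On Non-Stationary Dynamic Pricing with Changes of Unknown Structure: An Oracle Inequality and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts prices to $T$ consumers with i.i.d. contexts in $\mathbb R^d$. Demand follows a generalized linear model whose parameter moves over time. The best existing policy adapts to two descriptions of this movement, the number of segments $s$ and the variation budget $V$, and pays the full dimension for every change. We show that one policy can adapt to all descriptions at once. Take any countable library of parameter paths with code lengths $\kappa$, and any allowance $B\ge\sqrt{dT}\log T$ for regret in a stationary market. Up to a logarithmic factor, the regret of our policy is at most
$$B+\text{approximation error}+\sqrt{\kappa T}+\min\{T,\ \kappa T/B,\ (dVT^2/B)^{1/3}+V\},$$
evaluated at the best path in the library. The last term is the price of adaptation, and we prove a matching lower bound for it. It is negligible whenever each change takes at least one bit to describe. As a result, a single policy attains the minimax rate $\sqrt{(md+s)T}$ for $m$ recurring regimes and $\sqrt{(d+k)T}$ for $k$ coordinate changes. For movement along $r$ unknown factors it attains $\sqrt{rdT}+\{\sqrt{rsT}\wedge(rV)^{1/3}T^{2/3}\}$. The policy sets its exploration rate by auditing its own prediction error.

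*Keywords*: dynamic pricing, non-stationarity, model selection, oracle inequality, minimax optimality, U-statistics

## 1 Introduction

Demand seldom changes arbitrarily. Markets return to a few seasons, an income shock moves many consumer segments together, and a rival's promotion affects one product category. A seller may expect such regularities without knowing which one is present. This matters because price experiments lose revenue, and the right number of experiments depends on how complex the movement of demand is.

Jiang and Zhao (2026) gave the first pricing policy that adapts to both abrupt and gradual change. Its regret is
$$\widetilde O\big(\sqrt{sdT}\wedge\{\sqrt{dT}+(dV)^{1/3}T^{2/3}\}\big),$$
which is minimax optimal when only $s$ and $V$ are constrained. The policy restarts after a detected change and learns all parameters again.

However, each of the six parameter paths in their experiments lies on a line. One of them alternates of order $\sqrt T$ times between two values, and their guarantee for it is $\sqrt d\,T^{3/4}$. We show that $\sqrt{dT}+T^{3/4}$ is attainable without knowing the two values, the change times, or that the path has this form.

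This leads to a general question. Which structures of change can a seller exploit without being told about them, and at what cost? In forecasting, where observations are free, any structure with a short description can be exploited. In general contextual bandits this is false. We determine the answer for pricing.

### 1.1 List of Contributions

- **An oracle inequality.** Theorem 3.1 bounds the regret of one policy, MA-DP, in terms of the best path in an arbitrary library. It follows from a reduction that converts any forecaster into a pricing policy without knowing how accurate the forecaster is.

- **The price of adaptation.** Theorem 2.2 shows that the extra term in the oracle inequality is necessary, up to logarithmic factors, jointly in $B,\kappa,V,d$ and $T$. It applies to all policies, including those that know the library.

- **Minimax rates without restarts.** Corollary 3.1 and Theorem 2.1 give matching bounds for factor-driven change, recurring regimes and sparse change. One policy attains all of them, together with the rate of Jiang and Zhao. The improvement over that rate can be of order $\sqrt d$.

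- **A polynomial-time case.** The forecaster for a general library is not computationally efficient. For linear demand, Theorem 3.2 attains $\widetilde O(\sqrt{rdT}+(rV)^{1/3}T^{2/3})$ in polynomial time, with $r$, $V$ and the factors unknown.

Section 2 gives the model and the lower bounds. Section 3 gives the algorithm and its guarantees, and Section 4 concludes. Complete proofs are in the supplement.

### 1.2 Related Literature

**Dynamic pricing with demand learning.** Xu and Wang (2024) obtain the stationary rate $\sqrt{dT}$ by combining price perturbations with online estimation. Keskin and Zeevi (2017) introduce quadratic variation budgets, and Zhao et al. (2026) treat sparse parameters with change-points. Baby et al. (2023) and Feng and Rezaeimoghadam (2026) study drifting valuations with known noise and with no noise, respectively. The closest work is Jiang and Zhao (2026), whose demand model and design-adjusted variation we use. Our hard instances, like theirs, rest on an uninformative price (Broder and Rusmevichientong, 2012).

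**Non-stationary bandits.** Random monitoring at several time scales is due to Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021). There it triggers restarts, while here it sets an exploration rate. Recurring regimes were studied under full information by Bousquet and Warmuth (2002), and for sparse bandits by Zheng et al. (2019). Khosravi and Huo (2026) study moving low-rank structure in linear bandits, with a bound that contains an additive $T^{2/3}$ term.

**Model selection.** Oracle inequalities based on code length go back to Barron and Cover (1991), and our general forecaster is a standard exponential mixture (Catoni, 2004). Foster et al. (2019) ask whether bandits admit regret $\sqrt{T\cdot\text{complexity}}$ when the complexity is unknown. For stationary nested linear classes with true dimension $d_*$, they obtain $T^{2/3}d_*^{1/3}$ or $T^{3/4}+\sqrt{d_*T}$. Marinov and Zimmert (2021) prove a negative answer for general policy classes, with a trade-off of the form $\kappa T/B$. We show that in pricing this trade-off is capped by a function of the variation, and we identify the function.

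From Foster et al. (2019) we take the idea of estimating prediction error by a U-statistic, which builds on Dicker (2014) and Kong and Valiant (2018). The new difficulty is that the error changes direction over time and may be concentrated in short, unknown periods. Our lower bound combines random-sign mixtures (Ingster and Suslina, 2003) with small-bias sets (Naor and Naor, 1993). The latter step is in the spirit of Haramaty et al. (2018), who show that noise helps pseudorandom strings pass tests.

### 1.3 Notation

We assume $T\ge3$ and $d\le T$, and write $L=\log T$ and $[n]=\{1,\dots,n\}$. The constants $c,C>0$ depend only on the quantities fixed in the assumptions below and may change between occurrences. The notation $\widetilde O$ hides powers of $L$, and $\wedge,\vee$ denote minimum and maximum.

## 2 Problem Formulation and Lower Bounds

### 2.1 Model Setup

In round $t$ the seller sees $z_t\in\mathbb R^d$, posts $p_t\in[l,u]$, and observes demand
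$$y_t=\psi'(x_t^\top\theta_t)+\varepsilon_t,\qquad x_t=(z_t^\top,-p_tz_t^\top)^\top,\qquad \theta_t=(\alpha_t^\top,\beta_t^\top)^\top\in\Theta .$$
The sequence $(\theta_t)$ is fixed and unknown. Expected revenue is $\mathrm{Rev}(p;z,\theta)=p\,\psi'(z^\top\alpha-p\,z^\top\beta)$, with maximizer $p^*(z,\theta)$.

**Assumption 2.1.** The contexts are i.i.d., $\|z_t\|\le c_z$, and the unknown matrix $\Sigma=\mathbb E z_tz_t^\top$ satisfies $\lambda_{\min}(\Sigma)\ge c_\lambda/d$.

**Assumption 2.2.** The known function $\psi$ has a continuous positive second derivative. Given the past and $(z_t,p_t)$, the law of $\varepsilon_t$ depends only on $(t,z_t,p_t)$, and is centered and $\sigma$-sub-Gaussian.

**Assumption 2.3.** The known set $\Theta$ is compact and convex. For all contexts $z$ and all $\theta,\theta'\in\Theta$, we have $|z^\top\alpha|\vee|z^\top\beta|\le c_u$ and
$$\mathrm{Rev}(p^*(z,\theta);z,\theta)-\mathrm{Rev}(p^*(z,\theta');z,\theta)\le C_{\rm reg}\big[\{z^\top(\alpha-\alpha')\}^2+\{z^\top(\beta-\beta')\}^2\big].\tag{1}$$

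Inequality (1) is the property of the optimal price that Jiang and Zhao use in their proof. Their main analysis also takes $\lambda_{\min}(\Sigma)\asymp1/d$, and they handle smaller eigenvalues by requiring a much longer horizon. We specify only the mean of demand, so the model includes Gaussian demand, logistic demand and linear purchase probabilities.

### 2.2 Measures of Non-stationarity

Let $\|\theta\|_\Sigma^2=\alpha^\top\Sigma\alpha+\beta^\top\Sigma\beta$. A *path* is any $\vartheta\in(\mathbb R^{2d})^T$. Its design-adjusted variation and its approximation error are
$$V(\vartheta)=\sup_{t_0<\dots<t_n}\sum_{j=1}^n\|\vartheta_{t_j}-\vartheta_{t_{j-1}}\|_\Sigma^2,\qquad A(\vartheta)=\sum_{t=1}^T\|\theta_t-\vartheta_t\|_\Sigma^2 .$$

**Definition 2.1 (Library).** A library is a countable set $\mathcal C$ of paths with code lengths $\kappa(\vartheta)$ such that $\sum_{\vartheta\in\mathcal C}e^{-\kappa(\vartheta)}\le1$.

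Merging $N$ libraries adds only $\log N$ to each code length. The seller therefore need not choose among competing views of the market.

**Definition 2.2 (Structural measures).** For the true path, define the following.

- $s$ is the number of constant segments, and $V_T$ is the variation.
- $m$ is the number of distinct values.
- $k=\sum_{t\ge2}\|\theta_t-\theta_{t-1}\|_0$ is the number of coordinate changes.
- $\tau_r=\min_{\mathcal U}\sum_t\min_{v\in\mathcal U}\|\theta_t-v\|_\Sigma^2$, where $\mathcal U$ ranges over affine subspaces of dimension $r$.

Thus $\tau_r=0$ means that $r$ factors drive all changes. We also write
$$\Psi_r(s,V)=\sqrt{rsT}\wedge(rV)^{1/3}T^{2/3}.$$

### 2.3 Pricing Policies and Performance Metric

A policy chooses $p_t$ from past observations, $z_t$ and a private random seed. It knows $T$ and the constants in the assumptions. Its regret is
$$R_T=\sum_{t=1}^T\{\mathrm{Rev}(p^*(z_t,\theta_t);z_t,\theta_t)-\mathrm{Rev}(p_t;z_t,\theta_t)\}.$$
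Each term lies in $[0,C]$.

### 2.4 Minimax Lower Bounds

Both lower bounds use the following market. Contexts are $z_t=e_{i_t}$ with $i_t$ uniform on $[d]$, prices lie in $[1/2,3/2]$, and mean demand is
$$1-p/2+\delta_{t,i_t}(1-p),\qquad\delta_t\in[-1/8,1/8]^d.\tag{2}$$
In the *Gaussian market* the noise is $N(0,1)$. In the *binary market* demand is Bernoulli. Both satisfy Assumptions 2.1–2.3.

**Theorem 2.1 (Known structure).** In the Gaussian market, the minimax expected regret is at least $c(T\wedge\varrho)$ in each of the following cases, where $s\le T$.

(a) For paths with at most $s$ segments, variation at most $V$, and $\tau_r=0$ with $r\in[d]$,
$$\varrho=\{\sqrt{rdT}+\Psi_r(s,V)\}\wedge\{\sqrt{dT}+\Psi_d(s,V)\}.$$

(b) For paths with at most $s$ segments and $m$ values, $2\le m\le s$, we have $\varrho=\sqrt{(md+s)T}$.

(c) For paths with at most $k$ coordinate changes, we have $\varrho=\sqrt{(d+k)T}$.

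The next theorem concerns a seller who must keep regret below $B$ if demand turns out to be stationary. Define
$$\mathcal P_B(\kappa,V)=\min\Big\{T,\ \frac{\kappa T}{B},\ \Big(\frac{dVT^2}{B}\Big)^{1/3}+V\Big\}.$$

**Theorem 2.2 (Price of adaptation).** Let $B\ge1$, $V>0$ and $\kappa\ge CL$. In the binary market there is a set $\mathcal H$ of at most $e^\kappa$ paths, each of variation at most $V$, with the following property. Every policy with expected regret at most $B$ under $\delta\equiv0$ satisfies
$$B+\max_{\vartheta\in\mathcal H}\mathbb E_\vartheta R_T\ge cL^{-2}\,\mathcal P_B(\kappa,V).$$
In the Gaussian market the same holds with $\mathcal P_B(\kappa,V)\wedge T/\sqrt B$ in place of $\mathcal P_B(\kappa,V)$.

The set $\mathcal H$ does not depend on the policy, so the policy may be designed for it.

For example, take $d=1$, $\kappa=T^{1/6}$ and $V=\sqrt T$. By Theorem 3.1 below, regret $\widetilde O(T^{7/12})$ is attainable on $\mathcal H$. In either market, a policy with stationary regret $\widetilde O(\sqrt T)$ must instead incur $T^{2/3}$ on $\mathcal H$, up to logarithmic factors.

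## 3 A Multiscale Audit Based Algorithm

### 3.1 Algorithm Overview

The multiscale audit based dynamic pricing algorithm (MA-DP) gives a forecaster one price experiment every $h$ rounds. An audit checks whether the forecaster's cumulative error exceeds the cost $T/h$ of these experiments. If it does, $h$ is halved. There are only $O(L)$ epochs, however often demand changes.

An *experiment* posts $l$ or $u$ with equal probability. Its design matrix is $H=J\otimes\Sigma$, where $J=\mathbb E[(1,-p)^\top(1,-p)]\succ0$ is known. The constants $c_h,c_\gamma,c_Y,\lambda,w_0$ below are fixed in Section S.2, and $\gamma=c_\gamma dL$.

> **Algorithm 1 (MA-DP).** *Input:* an allowance $B\ge L\sqrt{dT}$ and a forecaster.
>
> *Initialization.* Post any prices for $n_0=\lceil c_hB\rceil$ rounds. Let $\widehat\Sigma$ be the average of $z_tz_t^\top$ over these rounds, and set $\widehat H=J\otimes\widehat\Sigma$. Let $h$ be the largest power of two not exceeding $T/(c_hB)$.
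>
> While $h\ge w_0$ and at least $h$ rounds remain, treat the next $h$ rounds as a block.
>
> **(I) Forecasting.** The forecaster announces $\widehat\theta_t\in\Theta$ for every round of the block. It uses only $\widehat H$ and the earlier training observations of the current epoch.
>
> **(II) Scheduling.** Draw one training round uniformly from the block. For each scale $w\in\{2,4,\dots,h\}$, cut the block into consecutive windows of length $w$. Select each window independently with probability $1/h$.
>
> **(III) Pricing.** Experiment in the training round and throughout the selected windows. In all other rounds post $p^*(z_t,\widehat\theta_t)$.
>
> **(IV) Auditing.** At the end of the block, check (3). If it holds for some $w$, raise an alarm: halve $h$, reset the forecaster and the statistics, and begin a new epoch.
>
> Post any prices in the remaining rounds.

For a library we use the *mixture forecaster*. Let $\Pi$ be the projection onto $\Theta$ in the norm of $\widehat H$. The forecast $\widehat\theta_t$ is the average of $\Pi\vartheta_t$ under weights proportional to
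$$\exp\Big[-\kappa(\vartheta)-\frac1{4\sigma^2}\sum_{t'}\{y_{t'}-\psi'(x_{t'}^\top\Pi\vartheta_{t'})\}^2\Big],$$
where $t'$ ranges over the training rounds of earlier blocks in the epoch.

### 3.2 The Multiscale Audit Subroutine

For an experiment $t$ and a window $I$, define
$$G_t=\widehat H^{-1/2}x_t\{y_t-\psi'(x_t^\top\widehat\theta_t)\},\qquad U_I=\frac1{|I|}\sum_{t\ne t'\in I}G_t^\top G_{t'} .$$
If $t$ lies in the window $I$ of scale $w$, let
$$\phi_t^w=\widehat H^{1/2}\Big(\frac1w\sum_{t'\in I}\widehat\theta_{t'}-\widehat\theta_t\Big).$$
The audit keeps three running sums for each scale:
$$\widehat Y_w=\sum_I\operatorname{clip}_{[-11\gamma,11\gamma]}(U_I),\qquad\widehat Z_w=\sum_I\gamma\,\mathbb I\{U_I>\gamma\},\qquad\widehat W_w=\sum_t\{G_t^\top\phi_t^w-\lambda\|\phi_t^w\|^2\}.$$
The first two sums run over the selected windows of scale $w$, and the third runs over training rounds. The alarm condition is
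$$\max\Big\{\widehat Y_w-c_Y\sqrt{dTL/(hw)},\ \widehat Z_w,\ \widehat W_w\Big\}>T/h^2.\tag{3}$$

The sum $\widehat Y_w$ pools errors that are too small to detect in any single window. Clipping controls its variance, and $\widehat Z_w$ accounts for the large errors that clipping hides. The sum $\widehat W_w$ detects errors that cancel within a window because the forecast itself oscillates.

Let $\mathcal E=\sum_t\|\widehat\theta_t-\theta_t\|_\Sigma^2$, summed over the completed blocks of the current epoch. Below, "with high probability" means probability at least $1-CT^{-8}$, conditionally on the history at the start of the epoch and on the initialization event (S.3).

**Proposition 3.1.** For any forecaster, with high probability the following statements hold at every block end of the epoch.

(i) If there is an alarm, then $T/h\le C\mathcal E$.

(ii) If there is no alarm, then for every path $\vartheta$,
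$$\mathcal E\le C\big[LT/h+A(\vartheta)+\{dThLV(\vartheta)\}^{1/3}+V(\vartheta)\big].$$

This gives a reduction from pricing to forecasting. The function $\mathcal R$ in the next statement may depend on the true path and is not given to the algorithm.

**Proposition 3.2.** Let $\mathcal R:(0,\infty)\to[0,\infty)$ be nondecreasing. Suppose that in each epoch, with high probability, $\mathcal E\le\mathcal R(h)$ at every block end. Then with probability at least $1-1/T$, for every path $\vartheta$,
$$R_T\le CL\Big[B+\inf_{h>0}\Big\{\frac Th+\mathcal R(h)\Big\}+\min\Big\{\mathcal R\Big(\frac TB\Big),\ A(\vartheta)+\Big(\frac{dV(\vartheta)T^2}B\Big)^{1/3}+V(\vartheta)\Big\}\Big].$$

### 3.3 Upper Bound Results

**Theorem 3.1 (Oracle inequality).** Suppose Assumptions 2.1–2.3 hold. For any library and any $B\ge L\sqrt{dT}$, MA-DP with the mixture forecaster satisfies, with probability at least $1-1/T$,
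$$R_T\le CL\inf_{\vartheta\in\mathcal C}\Big\{B+A(\vartheta)+\sqrt{\kappa(\vartheta)T}+\mathcal P_B\big(\kappa(\vartheta),V(\vartheta)\big)\Big\}.$$

Consider the library consisting of the stationary path and the set $\mathcal H$ of Theorem 2.2. That theorem shows that $\mathcal P_B$ cannot be reduced by more than logarithmic factors wherever it is the leading term.

For $B=L\sqrt{dT}$ we have $\mathcal P_B\le T\wedge(d^{1/6}V^{1/3}\sqrt T+V)$, and hence
$$\mathcal P_B(\kappa,V)\le2\sqrt{(d+V)T}.\tag{4}$$
Adaptation is therefore free, up to logarithmic factors, whenever $V\le C(d+\kappa)$. This covers every bounded path whose code spends at least one bit per change.

**Corollary 3.1.** There is a library depending only on $(d,T)$ such that MA-DP with $B=L\sqrt{dT}$ satisfies, for every true path and with probability at least $1-1/T$,
$$R_T\le CL^2\min\Big\{\sqrt{dT}+\Psi_d(s,V_T),\ \ \min_{r\in[d]}\big[\tau_r+\sqrt{rdT}+\Psi_r(s,V_T)\big],\ \ \sqrt{(md+s)T},\ \ \sqrt{(d+k)T}\Big\}.$$

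The first entry is the rate of Jiang and Zhao, with $L^2$ in place of their $L^{3/2}$. By Theorem 2.1, this one policy is minimax optimal up to logarithmic factors on all three families of structured classes.

**Theorem 3.2 (Polynomial time).** Suppose also that $\psi'(a)=a$, and take $B=L\sqrt{dT}$. There is a forecaster for which MA-DP runs in time polynomial in $(d,T)$, given a projection oracle for $\Theta$, and satisfies with probability at least $1-1/T$
$$R_T\le CL^{5/2}\min_{r\in[d]}\big\{\tau_r+\sqrt{rdT}+(rV_T)^{1/3}T^{2/3}\big\}.$$

**A Sketch of Proof.**

[Step 1: Decompose the error.] At scale $w$, the prediction error has three parts: its window averages, the oscillation of the forecast, and the oscillation of the true path. The first is measured by $\widehat Y$ and $\widehat Z$, and the second is controlled by $\widehat W$. The third is at most of order $A+wV$.

[Step 2: Choose the scale.] Each window statistic has noise of order $\sqrt d$. Pooling about $T/(hw)$ windows and multiplying by $h$ gives noise $\sqrt{dTh/w}$. Balancing this against $wV$ gives $(dThV)^{1/3}$.

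[Step 3: Bound the exploration.] The mixture forecaster has error of order $A+h(\kappa+L)$. An alarm requires this error to be of order at least $T/h$. The halving therefore stops once $T/h$ reaches the order of $A+\sqrt{(\kappa+L)T}$.

## 4 Conclusion

A seller can exploit any concisely describable structure of change without knowing which structure is present. The additional regret is $\mathcal P_B$, and no policy can avoid it in general.

Three questions remain open. We do not know whether the full guarantee of Corollary 3.1 is attainable in polynomial time. For Gaussian demand with known variance, our lower bound matches $\mathcal P_B$ only up to $T/\sqrt B$, and knowledge of the noise law may help beyond that level. Finally, the audit relies on i.i.d. contexts.

---

# Supplementary Material

Section S.1 proves the lower bounds. Section S.2 analyzes the audit, and Section S.3 proves the results of Section 3.3.

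## S.1 Proofs of the Lower Bounds

In market (2), a coordinate with value $\delta$ has optimal price $p^*(\delta)=1-\delta/(1+2\delta)$. Posting $p$ loses
$$(1/2+\delta)\{p-p^*(\delta)\}^2.\tag{S.1}$$
Also $\|\theta_t-\theta_{t'}\|_\Sigma^2=2\|\delta_t-\delta_{t'}\|^2/d$. Write $\rho_t=1-p_t$. All probability laws below include the policy's seed.

### S.1.1 Proof of Theorem 2.1

**Step 1: A grid of bits.** Split $[T]$ into $a\le T$ intervals and $[d]$ into $b\le d$ groups, as evenly as possible. On each of the $ab$ resulting cells, let $\delta$ equal $0$ or $\Delta\le1/8$ according to an independent fair bit.

Fix a cell and all other bits. Let $P_0,P_1$ be the two laws, and let $R$ be the regret incurred in the cell. By the chain rule and (S.1),
$$\mathrm{KL}(P_0\|P_1)=\frac{\Delta^2}2\,\mathbb E_0\sum_{t:(t,i_t)\in\text{cell}}\rho_t^2=\Delta^2\,\mathbb E_0R .$$
So either $\mathbb E_0R\ge1/(2\Delta^2)$, or $\mathrm{TV}(P_0,P_1)\le1/2$ by Pinsker's inequality.

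In the second case, fix $(t,i)$ in the cell. The price that would be posted at context $e_i$ in round $t$ is a function of the past and the seed. At any price, the losses under the two hypotheses sum to at least $c\Delta^2$. Their expectations under $P_0$ and $P_1$ therefore sum to at least $c\Delta^2/2$.

Context $e_i$ arrives with probability $1/d$ independently of the past, and the cell contains at least $Td/(4ab)$ pairs. Hence $\mathbb E_0R+\mathbb E_1R\ge c\Delta^2T/(ab)$. Averaging over bits and summing over cells, the Bayes regret is at least $c\min\{ab/\Delta^2,T\Delta^2\}$.

**Step 2: Calibration.** Each path above has:

- at most $a$ segments and at most $a\wedge2^b$ values;
- affine dimension at most $(a-1)\wedge b$;
- at most $2d(a-1)$ coordinate changes;
- variation at most $2(a-1)\Delta^2$.

Take $\Delta^2=(1\wedge\sqrt{ab/T})/64$. The lower bound becomes $c(T\wedge\sqrt{abT})$.

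For (b), use $(a,b)=(m,d)$ and $(a,b)=(s,1)$. For (c), use $b=d$ and $a=T\wedge(1+\lfloor k/(2d)\rfloor)$.

For (a), given $\bar s\le s$, put $a=1\vee(\bar s\wedge\lfloor(V^2T/b)^{1/3}\rfloor)$. The variation is zero if $a=1$, and is otherwise at most $a^{3/2}\sqrt{b/T}\le V$. Moreover,
$$\sqrt{abT}\ge c\{\sqrt{bT}+\Psi_b(\bar s,V)\}.$$
Both choices $(b,\bar s)=(r,s)$ and $(b,\bar s)=(d,s\wedge r)$ give affine dimension at most $r$. They yield the rates $\Psi_r(s,V)$ and $\sqrt{dT}+\{\sqrt{rdT}\wedge\Psi_d(s,V)\}$, whose sum is at least $\varrho$. ∎

### S.1.2 Proof of Theorem 2.2

The following lemma will let us replace independent signs by a small set of sign patterns, uniformly over policies.

**Lemma S.1.** Let $q=2L$. Let $\xi_1,\dots,\xi_T$ be martingale differences with $\{\mathbb E(|\xi_t|^q\mid\mathcal F_{t-1})\}^{2/q}\le v_t$, where $v_t$ is predictable and $\sum_tv_t\le v$. For any constants $|a_S|\le1$,
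$$\mathbb E\Big|\sum_{S\subseteq[T]}a_S\prod_{t\in S}\xi_t\Big|\le\exp(1+2eqv).$$

*Proof.* The two-point inequality of Bonami (1970) states that
$$\tfrac12(|x+y|^q+|x-y|^q)\le\{x^2+(q-1)y^2\}^{q/2}\qquad(q\ge2).$$
Symmetrize $\xi_t$ with a conditionally independent copy, apply this inequality, and then apply Minkowski's inequality. For $\mathcal F_{t-1}$-measurable $x,y$ we obtain
$$\mathbb E(|x+\xi_ty|^q\mid\mathcal F_{t-1})\le(x^2+4qv_ty^2)^{q/2}\le e^{2eq^2v_t}(|x|^q+T^{-1}|y|^q).$$
The last step uses $x^2+4qv_ty^2\le(1+4eqv_t)\max(x^2,y^2/e)$ and $e^{-q/2}=1/T$.

For $S\subseteq\{t+1,\dots,T\}$ define
$$F_{t,S}=\sum_{S'\subseteq[t]}a_{S'\cup S}\prod_{j\in S'}\xi_j,\qquad\Phi_t=\sum_{S\subseteq\{t+1,\dots,T\}}T^{-|S|}|F_{t,S}|^q .$$
Since $F_{t,S}=F_{t-1,S}+\xi_tF_{t-1,S\cup\{t\}}$, we have $\mathbb E(\Phi_t\mid\mathcal F_{t-1})\le e^{2eq^2v_t}\Phi_{t-1}$. Also $\Phi_0\le(1+1/T)^T\le e$. Therefore $\mathbb E|F_{T,\emptyset}|^q\le\exp(1+2eq^2v)$, and taking $q$th roots finishes the proof. ∎

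**Step 0: Construction.** For a small constant $c_1\le1/64$, put
$$M=c_1\min\Big\{T,\ \frac{\kappa T}{BL^2},\ \Big(\frac{dVT^2}B\Big)^{1/3}\vee V\Big\}.$$
In the Gaussian market, also include $T/\sqrt B$ in the minimum. Set $\Delta^2=M/T$ and $w=\lceil8M/V\rceil$, and cut time into windows of length $w$, the last possibly shorter.

A *cell* is a pair consisting of a window and a coordinate. There are $N\le T^2$ cells. For $\omega\in\{\pm1\}^N$, let $\delta=\Delta\omega_j$ on cell $j$, and let $P_\omega$ be the resulting law. Each such path has variation at most $8\Delta^2T/w\le V$. Moreover,
$$\Delta^4B(w-1)/d\le8c_1^3.\tag{S.2}$$
Indeed, either $w=1$, or $M>V/8$. In the latter case $M\le c_1(dVT^2/B)^{1/3}$ and $w-1\le8M/V$.

**Step 1: Reduction to testing.** Let $P_0$ be the law under $\delta\equiv0$, and let $\mathcal G=\{\sum_t\rho_t^2\le16B\}$. Markov's inequality gives $P_0(\mathcal G)\ge7/8$.

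On $\mathcal G$, under any $\omega$, (S.1) and $|p^*(\pm\Delta)-1|\ge4\Delta/5$ give
$$R_T\ge\frac38\sum_t\Big(\frac8{25}\Delta^2-\rho_t^2\Big)\ge\frac3{25}M-6B .$$
It therefore suffices to find at most $e^\kappa$ sign patterns whose mixture gives $\mathcal G$ probability at least $1/2$.

Modify the policy so that it posts price $1$ from the first round in which $\sum\rho_t^2$ would exceed $16B$. Under every law, the event that this never happens has the original probability of $\mathcal G$, and we keep the name $\mathcal G$ for it. From now on $\sum_t\rho_t^2\le16B$ surely.

**Step 2: A reference law.** Let $Q$ be the law when a fresh fair sign is drawn in every round. In the binary market, $Q=P_0$. In the Gaussian market, the inequality $\log\cosh x\ge x^2/2-x^4/12$ gives
$$\mathrm{KL}(P_0\|Q)\le\mathbb E_0\sum_t(\Delta\rho_t)^4/4\le\Delta^4B\le c_1^2.$$
In both cases $\mathrm{TV}(P_0,Q)\le1/8$.

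Let $f_\pm$ be the conditional densities of $y_t$ under the two signs, and set $\xi_t=\{(f_+-f_-)/(f_++f_-)\}(y_t)$. With $j(t)$ the cell visited in round $t$,
$$\frac{dP_\omega}{dQ}=\prod_t(1+\omega_{j(t)}\xi_t).$$
We have $|\xi_t|<1$, and $\xi_t$ is conditionally centered under $Q$. Its conditional $L_q$ norm is at most $C\sqrt q\,\Delta|\rho_t|$ for every $q\ge2$. This holds because $|\xi_t|\le4\Delta|\rho_t|$ in the binary market, and $\xi_t=\tanh\{\Delta\rho_t(y_t-1+p_t/2)\}$ in the Gaussian market.

**Step 3: Independent signs.** Let $\bar P$ be the average of $P_\omega$ over all $\omega$. Under $\bar P$ the posterior of $\omega$ is a product measure. Let $\bar\omega_{t,i}$ be the posterior mean, before round $t$, of the sign of coordinate $i$ in the current window.

The conditional density of $y_t$ relative to $Q$ is $1+\bar\omega_{t,i_t}\xi_t$. Bound each conditional KL divergence by the $\chi^2$ divergence, and use that $i_t$ is uniform and independent of the past. This gives
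$$\mathrm{KL}(\bar P\|Q)\le\frac{C\Delta^2}d\sum_t\sum_i\mathbb E_{\bar P}\,\bar\omega_{t,i}^2 .$$

Within a window, each posterior mean is a $\bar P$-martingale started at zero. An observation changes only the visited coordinate, from $x$ to $(x+\xi_t)/(1+x\xi_t)$. The conditional second moment of this increment is
$$\mathbb E_Q\Big[\frac{\xi_t^2(1-x^2)^2}{1+x\xi_t}\,\Big|\,\text{past},z_t,p_t\Big]\le C\Delta^2\rho_t^2,$$
because $1+x\xi_t\ge1-|x|$.

Each round affects at most $w-1$ later rounds. Hence $\mathrm{KL}(\bar P\|Q)\le C\Delta^4B(w-1)/d$. By (S.2), $\mathrm{TV}(\bar P,Q)\le1/8$ when $c_1$ is small.

**Step 4: A small set of signs.** Fix $\epsilon\in(0,1)$ and draw $\lceil4N/\epsilon^2\rceil$ independent uniform sign patterns. By Hoeffding's inequality and a union bound, some realization $\mathcal H$ has the following property: for every nonempty $S\subseteq[N]$, the average of $\prod_{j\in S}\omega_j$ over $\mathcal H$ has absolute value at most $\epsilon$. Let $P_{\mathcal H}$ be the corresponding mixture.

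Condition on all contexts, which fixes $j(1),\dots,j(T)$. Expanding the likelihood ratio gives
$$\frac{dP_{\mathcal H}}{dQ}-\frac{d\bar P}{dQ}=\sum_{S\subseteq[T]}a_S\prod_{t\in S}\xi_t,\qquad|a_S|\le\epsilon .$$
This conditioning does not change the conditional law of $\xi_t$ under $Q$. Lemma S.1 with $v=CL\Delta^2B$ yields
$$\mathrm{TV}(P_{\mathcal H},\bar P)\le\epsilon\exp(1+CL^2\Delta^2B).$$
Choose $\epsilon$ so that the right side equals $1/8$. This choice does not depend on the policy, and for small $c_1$,
$$\log|\mathcal H|\le CL+CL^2\Delta^2B\le CL+Cc_1\kappa\le\kappa .$$
The three total variation bounds give $P_{\mathcal H}(\mathcal G)\ge7/8-3/8=1/2$. ∎

## S.2 Technical Details in Section 3.2

### S.2.1 Preliminaries

Since $R_T\le CT$, we may assume that $T$ exceeds a large constant and that the initial $h$ is at least $w_0$. The proofs use $O(L^2)$ high-probability events, whose total failure probability is then below $1/T$.

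We have $z_t^\top\Sigma^{-1}z_t\le Cd$ and $n_0\ge c_hdL$. For large $c_h$, the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) gives, with probability at least $1-T^{-8}$,
$$\|H^{-1/2}\widehat HH^{-1/2}-I\|_{\rm op}\le C\sqrt{dL/n_0}\le1/2.\tag{S.3}$$
We work on this event. The norms of $H$ and $\widehat H$ are then equivalent to $\|\cdot\|_\Sigma$.

For every round, generate the price and demand that an experiment would produce, whether or not one is run. These observations are independent across rounds. Fix an epoch and condition on the history at its start. Continue its forecasts and statistics to the horizon as if no alarm occurred. Bounds that hold at all block ends of this continuation hold for the actual epoch.

We use one martingale inequality repeatedly. Suppose $D_j$ is adapted, has conditional mean $\bar D_j$, and satisfies
$$\mathbb E\big(e^{\eta(D_j-\bar D_j)}\mid\mathcal F_{j-1}\big)\le e^{\eta^2v_j}\qquad\text{for }|\eta|\le\eta_0,$$
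with $v_j$ predictable. For fixed $\eta\in(0,\eta_0]$, Ville's maximal inequality gives, with high probability and for all $n$,
$$\Big|\sum_{j\le n}(D_j-\bar D_j)\Big|\le\eta\sum_{j\le n}v_j+10L/\eta.\tag{S.4}$$
If $|D_j|\le b$, one may take $\eta_0=1/(2b)$ and $v_j=\mathbb E(D_j^2\mid\mathcal F_{j-1})$. In particular, for $D_j\in[0,b]$,
$$\Big|\sum_{j\le n}(D_j-\bar D_j)\Big|\le\tfrac12\sum_{j\le n}\bar D_j+20bL.\tag{S.5}$$

### S.2.2 Proof of Proposition 3.1

**Step 1: One window.** In this step, expectations are conditional on the forecasts for the block. These are independent of the block's experimental observations.

Put $\Delta_t=\widehat H^{1/2}(\theta_t-\widehat\theta_t)$ and $g_t=\mathbb EG_t$. By the mean value theorem and (S.3), there is a constant $\mu\in(0,1]$ such that
$$g_t=M_t\Delta_t,\qquad\mu I\preceq M_t\preceq\mu^{-1}I.\tag{S.6}$$
The assumptions also give
$$\|\Delta_t\|\le C,\qquad\mathbb EG_tG_t^\top\preceq CI,\qquad\|G_t\|\le C\sqrt d\,(1+|\varepsilon_t|).$$
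Set $\lambda=\mu/12$, and let $w_0$ be the smallest power of two that is at least $16\mu^{-4}$.

For a window $I$ of length $w$, let $X_I=w^{-1}\|\sum_{t\in I}g_t\|^2$. We claim that, for large $c_\gamma$,
$$\mathbb EU_I=X_I-\frac1w\sum_{t\in I}\|g_t\|^2,\qquad\operatorname{Var}U_I\le C(X_I+d),\qquad\mathbb P\Big(|U_I-X_I|>\frac{X_I+\gamma}4\Big)\le T^{-10}.\tag{S.7}$$

The formula for the mean follows from independence. With $\zeta_t=G_t-g_t$,
$$U_I-\mathbb EU_I=\frac2w\sum_t\zeta_t^\top\sum_{t'\ne t}g_{t'}+\frac1w\sum_{t\ne t'}\zeta_t^\top\zeta_{t'} .$$
Since $\operatorname{Cov}\zeta_t\preceq CI$, the two terms have variances at most $C(X_I+1)$ and $Cd$.

For the tail bound, let $\xi=w^{-1/2}\sum_t\zeta_t$, so that $\mathbb E\|\xi\|\le C\sqrt d$. The Doob martingale of $\|\sum_t\zeta_t\|$ has increments bounded by $\|\zeta_t\|+\mathbb E\|\zeta_t\|$ (Yurinskii, 1974). These increments are conditionally $C\sqrt d$-sub-Gaussian. Thus, with probability at least $1-T^{-10}$, both $\|\xi\|^2$ and $\max_{t\in I}\|G_t\|^2$ are at most $CdL$. Expanding $U_I=w^{-1}\|\sum_tG_t\|^2-w^{-1}\sum_t\|G_t\|^2$ gives
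$$|U_I-X_I|\le X_I/4+5\|\xi\|^2+\max_{t\in I}\|G_t\|^2,$$
which proves (S.7).

Let $Y_I$ be the clipped value of $U_I$ and let $Z_I=\gamma\mathbb I\{U_I>\gamma\}$. Denote their means by $\bar Y_I$ and $\bar Z_I$. Call $I$ *heavy* if $X_I>8\gamma$, and put $\epsilon_T=C\gamma T^{-5}$. Then (S.7) has three consequences.

- If $I$ is not heavy, clipping is active with probability at most $T^{-10}$, and $\mathbb EU_I^2\le C\gamma^2$. By Cauchy–Schwarz, $|\bar Y_I-\mathbb EU_I|\le\epsilon_T$.
- If $I$ is heavy, then $\mathbb P(U_I>\gamma)\ge1-T^{-10}$. Hence $\bar Z_I\ge\gamma/2$ and $0\le\bar Y_I\le11\gamma\le2X_I$.
- If $X_I\le\gamma/2$, then $\bar Z_I\le\epsilon_T$. Otherwise $\bar Z_I\le\gamma\le2X_I$.

In all cases,
$$\bar Y_I\vee\bar Z_I\le2X_I+\epsilon_T,\qquad\mathbb EY_I^2\le C(d+\gamma X_I).\tag{S.8}$$

**Step 2: Summing across scales.** From now on, sums run over the completed blocks. Let $S=\sum_t\|\Delta_t\|^2$, which is equivalent to $\mathcal E$. Let $X_w,\bar Y_w,\bar Z_w$ be the sums of $X_I,\bar Y_I,\bar Z_I$ over *all* windows of scale $w$, selected or not. Then
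$$X_w\le\sum_t\|g_t\|^2\le\mu^{-2}S.$$

If $I$ has halves $I'$ and $I''$, then $X_I\le X_{I'}+X_{I''}$. For large $c_\gamma$, a single round is never heavy. Starting from a heavy window, keep splitting heavy pieces until none remains. Each final piece $I'$ has $X_{I'}\le8\gamma$ and is one of the two children of a heavy window. Therefore
$$X_I\le16\gamma\cdot\#\{\text{heavy windows contained in }I\}\qquad\text{for heavy }I.$$
Combining this with Step 1 gives
$$X_w\le\bar Y_w+32\sum_{w'\le w}\bar Z_{w'}+\frac{S}{\mu^2w}+T\epsilon_T.\tag{S.9}$$

**Step 3: Concentration.** Fix $w$ and reveal the windows of that scale in time order. The forecasts on a window are determined by earlier blocks. Its selection indicator and its observations are independent of each other and of everything revealed before.

Apply (S.5) to $\widehat Z_w$. Apply (S.4) and (S.8) to $\widehat Y_w$, with $\eta=\min\{c/\gamma,\sqrt{Lhw/(dT)}\}$. With high probability, at all block ends,
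$$|h\widehat Z_w-\bar Z_w|\le\tfrac12\bar Z_w+Ch\gamma L,\tag{S.10}$$
$$|h\widehat Y_w-\bar Y_w|\le\tfrac12X_w+Ch\gamma L+c_Y\sqrt{dTLh/w}.\tag{S.11}$$
This fixes the constant $c_Y$.

For $\widehat W_w$, reveal one block at a time. Each summand is bounded in absolute value by
$$C\big(|x_t^\top\widehat H^{-1/2}\phi_t^w|+\|\phi_t^w\|\big)(1+|\varepsilon_t|).$$
The first factor is bounded by a constant, because $\widehat H^{-1/2}\phi_t^w$ is a difference of two points of $\Theta$. Its second moment is at most $C\|\phi_t^w\|^2$.

The training round is uniform in its block. So Bernstein's moment condition holds, and (S.4) applies with $\eta_0=c$ and $v_j=Ch^{-1}\sum_{t\in\text{block }j}\|\phi_t^w\|^2$. Put $\Gamma_w=\sum_tg_t^\top\phi_t^w$ and $\Phi_w=\sum_t\|\phi_t^w\|^2$. A small constant $\eta$ gives
$$|h\widehat W_w-\Gamma_w+\lambda\Phi_w|\le\tfrac12\lambda\Phi_w+ChL.\tag{S.12}$$

We have $T/h^2\ge c_h^2dL^2$. Choose $c_h\ge1$ last, so large that $T\epsilon_T$ and the terms $Ch\gamma L$ and $ChL$ above are each at most $T/(4h)$.

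**Step 4: Proof of (i).** If $\widehat Y_w$ or $\widehat Z_w$ triggers (3), then (S.8), (S.10) and (S.11) give $T/(2h)\le3X_w\le CS$. If $\widehat W_w$ triggers it, then (S.12) gives
$$\frac T{2h}\le\Gamma_w-\frac\lambda2\Phi_w\le\frac1{2\lambda}\sum_t\|g_t\|^2\le CS .$$

**Step 5: Proof of (ii).** Suppose there is no alarm. By (S.10), $\bar Z_{w'}\le3T/h$ for every scale $w'$. Substituting this and (S.11) into (S.9), and using (S.12), we get
$$X_w\le\frac{2S}{\mu^2w}+C\Big\{\frac{LT}h+\sqrt{\frac{dTLh}w}\Big\},\qquad\Gamma_w\le\frac{3\lambda}2\Phi_w+\frac{2T}h.\tag{S.13}$$

Let a bar over $\Delta_t$ or $\theta_t$ denote its average over the scale-$w$ window containing $t$. Then
$$\Delta_t=\bar\Delta_t+\phi_t^w+o_t,\qquad o_t=\widehat H^{1/2}(\theta_t-\bar\theta_t).$$
Put $O_w=\sum_t\|o_t\|^2$. Window averaging is an orthogonal projection, so $\sum_t\|\bar\Delta_t\|^2\le S$ and $\Phi_w\le2S+2O_w$.

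For any path $\vartheta$, the squared diameters of $\vartheta$ over disjoint windows sum to at most $V(\vartheta)$. It follows that
$$O_w\le C\{A(\vartheta)+wV(\vartheta)\}.$$

By (S.6), Cauchy–Schwarz, the bound on $\Gamma_w$ in (S.13), and $\lambda=\mu/12$,
$$\mu S\le\sum_tg_t^\top\Delta_t\le\sqrt{X_wS}+\Gamma_w+\mu^{-1}\sqrt{SO_w}\le\frac{3\mu}4S+\frac{X_w}\mu+C\Big(O_w+\frac Th\Big).$$
For $w\ge w_0$ we have $2/(\mu^3w)\le\mu/8$. The bound on $X_w$ in (S.13) then gives, for every power of two $w\in[w_0,h]$,
$$S\le C\Big\{\frac{LT}h+A(\vartheta)+wV(\vartheta)+\sqrt{\frac{dTLh}w}\Big\}.$$

Choose the admissible $w$ nearest to $\{dTLh/V(\vartheta)^2\}^{1/3}$, with $w=h$ if $V(\vartheta)=0$. The last two terms are then at most
$$C\big[\{dThLV(\vartheta)\}^{1/3}+V(\vartheta)+\sqrt{dTL}\big].$$
Since $\sqrt{dTL}\le T/h$, statement (ii) follows. ∎

### S.2.3 Proof of Proposition 3.2

By (S.5), the selected windows of one scale occupy at most $3T/(2h)+20hL\le CT/h$ rounds of an epoch. All experiments in the epoch therefore cost at most $CLT/h$.

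Forecasts are announced before the contexts arrive. By (1) and (S.5), the other rounds of the epoch cost at most $C(\mathcal E+L)$.

Let $h_*$ be the final value of $h$. If no alarm ever occurs, then $T/h_*\le CB$. Otherwise Proposition 3.1(i) gives $T/(2h_*)\le C\mathcal R(2h_*)$. In that case, for any real $h>0$, either $h\le2h_*$ and $T/(2h_*)\le T/h$, or $h>2h_*$ and $T/(2h_*)\le C\mathcal R(h)$. Thus
$$T/h_*\le C\Big[B+\inf_{h>0}\{T/h+\mathcal R(h)\}\Big].$$

The values of $T/h$ over all epochs sum to at most $2T/h_*$. Initialization costs at most $CB$. The rounds after the last block cost at most $CT/h_*$, because either $h_*<w_0$, or fewer than $h_*\le T/h_*$ rounds remain.

It remains to sum $\mathcal E$ over the $O(L)$ epochs. Each term is at most $\mathcal R(T/B)$, which gives the first entry of the minimum. Alternatively, apply Proposition 3.1(ii) just before the last block of each epoch, and add $Ch\le CT/h$ for that block. Summing the geometric series gives
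$$C\big[LT/h_*+L\{A(\vartheta)+V(\vartheta)\}+\{LdV(\vartheta)T^2/B\}^{1/3}\big],$$
which gives the second entry. ∎

## S.3 Proofs of the Upper Bounds

### S.3.1 Proof of Theorem 3.1

We state the mixture bound for general experts, since it is needed again in Section S.3.3.

**Lemma S.2.** Let countably many forecasters, indexed by $j$, announce values $\vartheta_t^j\in\Theta$ as in step (I) of Algorithm 1. Let $\mathcal E^j$ be their cumulative errors, and suppose $\sum_je^{-\kappa_j}\le1$. For each fixed $j$, with high probability their exponential mixture satisfies, at all block ends,
$$\mathcal E\le C\{\mathcal E^j+h(\kappa_j+L)\}.$$

*Proof.* At the training round $t$ of block $b$, put
$$D=\psi'(x_t^\top\theta_t)-\psi'(x_t^\top\vartheta_t^j),\qquad\ell_b^j=\frac{D^2+2\varepsilon_tD}{4\sigma^2}.$$
The mixture weights are unchanged if the scaled squared losses are replaced by $\ell_b^j$.

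Let $\mathcal E_b^j$ and $\mathcal E_b$ be the errors of expert $j$ and of the mixture in block $b$. Conditionally on earlier blocks, $|D|\le C$ and $\mathbb ED^2\asymp\mathcal E_b^j/h$. Sub-Gaussianity gives
$$\mathbb Ee^{-\ell_b^j}\le\mathbb Ee^{-D^2/(8\sigma^2)}\le1-c\,\mathcal E_b^j/h,\qquad\mathbb Ee^{\ell_b^j}\le\mathbb Ee^{3D^2/(8\sigma^2)}\le e^{C\mathcal E_b^j/h}.$$

Let $\Omega=\sum_j\exp(-\kappa_j-\sum_b\ell_b^j)$. By convexity, the weighted average of $\mathcal E_b^j$ is at least $\mathcal E_b$. Hence both
$$\Omega\,e^{c\mathcal E/h}\qquad\text{and}\qquad\exp\Big(\sum_b\ell_b^j-C\mathcal E^j/h\Big)$$
are nonnegative supermartingales with initial value at most one. With high probability, both stay below $T^{10}$. On this event,
$$c\,\mathcal E/h\le10L-\log\Omega\le10L+\kappa_j+\sum_b\ell_b^j\le20L+\kappa_j+C\mathcal E^j/h.\qquad∎$$

Fix a path $\vartheta$ that attains the infimum in Theorem 3.1 within a factor of two. This choice is deterministic. Projection is non-expansive, so the expert $\Pi\vartheta$ has error at most $CA(\vartheta)$. By Lemma S.2, Proposition 3.2 applies with
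$$\mathcal R(h)=C[A(\vartheta)+h\{\kappa(\vartheta)+L\}].$$
Since $\sqrt{TL}\le B$ and $LT/B\le B$,
$$\inf_{h>0}\{T/h+\mathcal R(h)\}\le C\{A(\vartheta)+\sqrt{\kappa(\vartheta)T}+B\},\qquad\mathcal R(T/B)\le C\{A(\vartheta)+\kappa(\vartheta)T/B+B\}.$$
Together with $R_T\le CT$, this proves the theorem. ∎

### S.3.2 Proof of Corollary 3.1

Let $\mathbb G=T^{-4}\mathbb Z\cap[-T,T]$. The library is the union of the following families, over $r\le d$, $m,n\le T$ and $0\le k\le2dT$.

| Family of paths | Logarithm of its size |
|---|---|
| At most $n$ segments, with values $v+Ua_j$, where $v\in\mathbb G^{2d}$, $U\in\mathbb G^{2d\times r}$, $a_j\in\mathbb G^r$ | $\le CLr(d+n)$ |
| At most $n$ segments and $m$ distinct values, all in $\mathbb G^{2d}$ | $\le CL(md+n)$ |
| Values in $\mathbb G^{2d}$, with at most $k$ coordinate changes | $\le CL(d+k)$ |

The code length of a path is the logarithm of the size of the smallest family containing it, plus the logarithm of the number of families. The second term is $O(L)$.

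Vectors of bounded $\Sigma$-norm have Euclidean norm at most $C\sqrt d\le T$. Rounding them to the grid changes $A$ only by a constant factor and an additive constant. A comparator with bounded values and $n$ segments has variation at most $Cn$. By (4), its price of adaptation is at most $C\sqrt{(d+n)T}$.

**Recurring and sparse changes.** Round the true path coordinatewise. This does not increase $s$, $m$ or $k$. Since $s\le k+1$, Theorem 3.1 applied to the last two families gives the last two entries of the corollary.

**Factors.** The subspace defining $\tau_r$ may be taken through the time average $v$ of the true path. Project the path onto this subspace in the $\Sigma$-norm. The projected values have bounded $\Sigma$-norm, and neither the number of segments nor the variation increases.

Write these values as $v+Ua_t$, where $U$ has orthonormal columns and $\|a_t\|\le C\sqrt d$. Rounding $v$, $U$ and $a_t$ moves each value by at most $CT^{-2}$. Taking $n=s$ in the first family gives
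$$R_T\le CL^2\{\tau_r+\sqrt{r(d+s)T}\}.$$

Alternatively, hold the projected path constant on each of $n$ nearly equal intervals. This adds at most $CTV_T/n$ to $A$, so
$$R_T\le CL^2\{\tau_r+TV_T/n+\sqrt{r(d+n)T}\}.$$
Take $n=1\vee\lceil(V_T^2T/r)^{1/3}\rceil$. If this exceeds $T$, the desired bound is trivial. The two displays together give the second entry of the corollary.

**No structure.** Use the same two choices of $n$, with $r$ replaced by $d$, and do not project. The second family with $m=n$ gives the first entry. ∎

### S.3.3 Proof of Theorem 3.2

Fix an epoch and $r\in[d]$. In an experiment, $\widehat H^{-1/2}x_ty_t$ has mean $\nu_t=\widehat H^{-1/2}H\theta_t$. By (S.3),
$$\sum_t\|\nu_t-\widehat H^{1/2}\theta_t\|^2\le CTdL/n_0\le C\sqrt{dT}.\tag{S.14}$$

**The experts.** We build one expert for each power of two $n\le T$, and mix them with equal prior weights.

Expert $n$ groups the blocks into consecutive batches of $n_j=2^{j-1}\wedge n$ blocks. There are at most $N=T/(hn)+2L+1$ batches. Let $\widehat\nu_j$ be the average of $\widehat H^{-1/2}x_ty_t$ over the training rounds of a completed batch $j$.

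Put $\Lambda=c_\Lambda(N+dL^2)$ for a large constant $c_\Lambda$. Let $P_j$ project onto the eigenvectors of $\sum_{i\le j}n_i\widehat\nu_i\widehat\nu_i^\top$ whose eigenvalues exceed $4\Lambda$. During batch $j+1\ge3$, the expert forecasts
$$\Pi\big(\widehat H^{-1/2}P_{j-1}\widehat\nu_j\big).$$
In the first two batches it forecasts any point of $\Theta$, at a cost of at most $Ch$. These computations and the audit take polynomial time.

**The noise.** Let $\bar\nu_j=\mathbb E\widehat\nu_j$, which is the average of $\nu_t$ over all rounds of batch $j$. The vectors $\xi_j=\sqrt{n_j}(\widehat\nu_j-\bar\nu_j)$ are independent and centered, with covariance at most $CI$.

As in the proof of (S.7), with high probability $\|\xi_j\|^2\le CdL$ for all $j$. Apply the matrix Chernoff inequality to $\xi_j\xi_j^\top\mathbb I\{\|\xi_j\|^2\le CdL\}$. With high probability,
$$\sum_j\xi_j\xi_j^\top\preceq\Lambda I.$$

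**The subspace.** Let $K_j=\sum_{i\le j}n_i\bar\nu_i\bar\nu_i^\top$. By convexity, $K_j\preceq K:=h^{-1}\sum_t\nu_t\nu_t^\top$. The matrix $K$ has trace at most $CT$, and its eigenvalues after the first $r+1$ sum to at most $C\tau_r/h$.

Weyl's inequality for singular values and the triangle inequality give
$$\operatorname{rank}P_j\le r+1+\frac{C\tau_r}{h\Lambda},\qquad(I-P_j)(K_j+\Lambda I)(I-P_j)\preceq10\Lambda I .$$
The second bound and the matrix determinant lemma imply
$$\sum_jn_j\|(I-P_j)\bar\nu_j\|^2\le10\Lambda\sum_jn_j\bar\nu_j^\top(K_j+\Lambda I)^{-1}\bar\nu_j\le10\Lambda\log\det(I+K/\Lambda)\le C\Big(rL\Lambda+\frac{\tau_r}h\Big).$$

The projection $P_{j-1}$ is independent of $\xi_j$. Apply (S.5) to $\|P_{j-1}\xi_j\|^2\wedge CdL$, whose conditional mean is at most $C\operatorname{rank}P_{j-1}$. With high probability,
$$\sum_j\|P_{j-1}\xi_j\|^2\le C(r\Lambda+\tau_r/h).$$

**The forecast error.** For $t$ in batch $j+1$,
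$$P_{j-1}\widehat\nu_j-\nu_t=n_j^{-1/2}P_{j-1}\xi_j-(I-P_{j-1})\bar\nu_{j-1}+P_{j-1}(\bar\nu_j-\bar\nu_{j-1})+(\bar\nu_{j-1}-\nu_t).$$
The last two terms are bounded by the diameter of $\nu$ over three consecutive batches. The squares of these diameters sum to at most $CV_T$.

Batch $j+1$ has at most $h\min(n,2n_j,4n_{j-1})$ rounds. Using (S.14), the error of expert $n$ is therefore at most
$$C\{\tau_r+\sqrt{dT}+hrdL^3+rLT/n+nhV_T\}.$$
Optimize over $n$ and apply Lemma S.2. The mixture satisfies the hypothesis of Proposition 3.2 with
$$\mathcal R(h)=C\{\tau_r+\sqrt{dT}+hrdL^3+\sqrt{rLThV_T}+hV_T\}.$$

**The regret.** Evaluate the infimum in Proposition 3.2 at
$$h=\min\Big\{\sqrt{T/(rdL^3)},\ \{T/(rLV_T)\}^{1/3},\ \sqrt{T/V_T}\Big\}.$$
This bounds it by
$$C\{\tau_r+L^{3/2}\sqrt{rdT}+(rLV_T)^{1/3}T^{2/3}+\sqrt{V_TT}\}.$$
In the last term of that proposition, take $\vartheta$ to be the true path. The term is then at most $d^{1/6}V_T^{1/3}\sqrt T+V_T$.

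Since $d\le T$ and $V_T\le CT$, both this term and $\sqrt{V_TT}$ are at most $CV_T^{1/3}T^{2/3}$. The algorithm does not use $r$, so we may take $r$ to be the minimizer in the statement. ∎
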